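# A Short Convergence Proof for Discrete-Continuous ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Laude et al. for discrete-continuous ADMM. Existing proofs weigh a primal descent term against a dual ascent term. We use instead that consecutive augmented Lagrangians differ by an affine function of the splitting variable. Two values of this function give sufficient descent, for a larger range of penalty parameters than in the original theorem. It follows that all limit points are critical and, in the convex case, that the whole sequence converges. No convergence theory for ADMM or Douglas–Rachford splitting is invoked.

## 1. Introduction

Transductive inference in a Markov random field (MRF) asks for a labeling and a classifier at the same time. For a hypergraph $(\mathcal V,\mathcal C)$ and a finite label set $\mathcal L$, the kernelized problem is to minimize

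$$
J(\alpha,y):=\sum_{i\in\mathcal V}\ell(y_i;K_i\alpha)+f(\alpha)+\sum_{C\in\mathcal C}E_C(y) \tag{1}
$$

over labelings $y\in\mathcal Y:=\mathcal L^{|\mathcal V|}$ and parameters $\alpha\in\mathbb R^{|\mathcal V|\times|\mathcal L|}$. Here, $\ell$ is a loss, $K=\Phi^\top\Phi$ is a kernel matrix with rows $K_i$, and the $E_C:\mathcal Y\to\mathbb R\cup\{\infty\}$ are clique energies. The regularizer is

$$
f(\alpha)=h(\|\Phi\alpha\|),\qquad h \text{ strictly increasing}. \tag{2}
$$

All norms are Frobenius norms.

Laude et al. [5] treat (1) with a variant of the alternating direction method of multipliers (ADMM) that keeps the labels integral and tolerates inexact MRF solvers. Their main theorem has two parts [5, Props. 1 and 2]. Every limit point of the iterates is critical. If the loss and the regularizer are convex, and each label change must gain a fixed positive amount, then the iterates converge and the limiting classifier is optimal for the limiting labels.

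### 1.1. Contributions

In the splitting variable, the augmented Lagrangian is the sum of the losses and a parabola of fixed curvature. The classifier and multiplier updates only move this parabola, so their combined effect is an affine function. Our contributions are the following:

- We obtain sufficient descent by evaluating this affine function at two points. The only estimate needed is the standard two-sided bound on the linearization error of $f$.
- We prove both parts of the theorem of [5] under a weaker condition on the penalty parameter.
- We show by examples that lower semicontinuity of the loss, which is tacit in [5, Prop. 1], is needed, and that the auxiliary boundedness claim in [5, Lemma 2] requires an extra hypothesis. The main theorem is unaffected by the latter.

### 1.2. Related work

The proof in [5] follows Li and Pong [6] and Hong et al. [3]. It splits the change of the augmented Lagrangian into four terms, estimates each of them, and absorbs the dual ascent into the primal descent. A second computation gives a lower bound, and the convex case is referred to the theory of convex ADMM [1, 2]. Huang et al. [4] use the same descent estimate for discrete constraint sets.

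The closest work, and the most streamlined analysis that we know, is that of Themelis and Patrinos [10]. They transform ADMM into Douglas–Rachford splitting and study the envelope function of [8]. From these papers we take the change of variables, the reading of the Lagrangian as a quadratic majorant, and the resulting lower bound (cf. also [4, Lemma 3.4]). Our range of penalty parameters is the one found in [10] for exactly solved subproblems.

The difference lies in the descent argument. The proof of [10, Thm. 4.1] expands the decrease into a primal square, a dual square of opposite sign, and a linearization error. It balances these by means of a refined inequality for smooth semiconvex functions, an auxiliary Lipschitz constant and a case distinction. The affine argument replaces all of these steps, and we are not aware of an earlier use of it. It also needs no envelope, and hence no globally optimal labeling. On the other hand, [10] covers relaxed iterations, which we do not consider.

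Our remaining steps are classical. We pass to the limit as one does to show that a proximal mapping has a closed graph [9, Thm. 1.25]. In the convex case we use the nonexpansiveness argument of Lions and Mercier [7]. Both steps are written out in full.

## 2. Discrete-Continuous ADMM

The method of [5] introduces the constraint $\beta=K\alpha$ and works with the augmented Lagrangian

$$
\begin{aligned}
\mathfrak L_\rho(\alpha,\beta,\lambda,y):={}&\sum_{i\in\mathcal V}\ell(y_i;\beta_i)+f(\alpha)+\sum_{C\in\mathcal C}E_C(y)\\
&+\langle\lambda,K\alpha-\beta\rangle+\frac\rho2\|K\alpha-\beta\|^2 .
\end{aligned}
$$

In iteration $t$, a lookup table provides a minimizer $B(y)$ of $\mathfrak L_\rho(\alpha^t,\cdot,\lambda^t,y)$ for every labeling $y$. An arbitrary MRF solver then proposes a labeling $\hat y$. It becomes $y^{t+1}$ if replacing $(B(y^t),y^t)$ by $(B(\hat y),\hat y)$ lowers the Lagrangian by at least a fixed $\delta\ge0$. Otherwise $y^{t+1}=y^t$. In both cases $\beta^{t+1}=B(y^{t+1})$.

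Since $B(y^t)$ is at least as good as $\beta^t$, this step guarantees

$$
\beta^{t+1}\in\operatorname*{arg\,min}_\beta\ \mathfrak L_\rho(\alpha^t,\beta,\lambda^t,y^{t+1}), \tag{3}
$$

$$
\mathfrak L_\rho(\alpha^t,\beta^{t+1},\lambda^t,y^{t+1})\le\mathfrak L_\rho(\alpha^t,\beta^t,\lambda^t,y^t)-\delta\,[\![y^{t+1}\ne y^t]\!], \tag{4}
$$

where $[\![\cdot]\!]$ is $1$ for a true statement and $0$ for a false one. The iteration ends with

$$
\alpha^{t+1}\in\operatorname*{arg\,min}_\alpha\ \mathfrak L_\rho(\alpha,\beta^{t+1},\lambda^t,y^{t+1}), \tag{5}
$$

$$
\lambda^{t+1}=\lambda^t+\rho\,(K\alpha^{t+1}-\beta^{t+1}). \tag{6}
$$

We take $y^0$ to have finite energy, so that the acceptance test is meaningful. All later labelings then have finite energy too.

## 3. Convergence analysis

We work under the following assumptions:

- $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and $f+\frac m2\|\cdot\|^2$ is convex. The last property always holds with $m=L$, so we may take $0\le m\le L$.
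- Each $\ell(y_i;\cdot)$ is proper, lower semicontinuous and bounded below.
- $K$ is invertible, i.e. $\sigma:=\sigma_{\min}(K^\top K)>0$.
- From some iteration on, $\rho$ is constant and satisfies

$$
a:=\frac{L}{\rho\sigma}<1,\qquad b:=\frac{m}{\rho\sigma}<\frac12 . \tag{7}
$$

The condition imposed in [5] is

$$
\frac{L^2}{\rho\sigma}+\frac{m-\rho\sigma}{2}<0,\qquad\text{i.e.}\qquad 2a^2+b<1. \tag{8}
$$

It is preserved when $m$ is replaced by $\min\{m,L\}$, and it then implies (7) because $b\le a$.

We discard finitely many iterations, so that $\rho$ is constant and every iterate, including the one numbered $0$, results from a complete update. The proofs of all statements below are in Appendix A.

**Lemma 1.** *Let $\mathfrak L^t:=\mathfrak L_\rho(\alpha^t,\beta^t,\lambda^t,y^t)$ and $p^t:=K(\alpha^{t+1}-\alpha^t)+(\lambda^{t+1}-\lambda^t)/\rho$. Then*

$$
\mathfrak L^t-\mathfrak L^{t+1}\ \ge\ \frac{\rho(1-2b)}{3}\,\|p^t\|^2+\delta\,[\![y^{t+1}\ne y^t]\!], \tag{9}
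$$

$$
\mathfrak L^t\ \ge\ J(K^{-1}\beta^t,y^t)\ \ge\ \inf J>-\infty . \tag{10}
$$

*In particular, $\mathfrak L^t$ converges.*

Summation turns these estimates into asymptotic feasibility.

**Lemma 2.** *The differences $\alpha^{t+1}-\alpha^t$, $\beta^{t+1}-\beta^t$, $\lambda^{t+1}-\lambda^t$ and the residual $K\alpha^t-\beta^t$ tend to zero. If $\delta>0$, then $y^t$ is eventually constant. If $f$ is coercive, then the iterates are bounded.*

We use the notion of criticality from [5], with the regularizer written as a function of $\alpha$.

**Definition 1.** *A point $(\alpha^*,\beta^*,\lambda^*,y^*)$ is a discrete-continuous critical point if all $E_C(y^*)$ are finite and*

$$
\lambda_i^*\in\partial\big(\ell(y_i^*;\cdot)\big)(\beta_i^*)\ \ (i\in\mathcal V),\qquad \nabla f(\alpha^*)+K^\top\lambda^*=0,\qquad K\alpha^*=\beta^* .
$$

Here, $\partial$ is the limiting subdifferential. We need only two basic facts about it [9, Def. 8.3, Prop. 8.12]. If $\varphi(x)$ is finite and $\varphi(u)\ge\varphi(x)+\langle v,u-x\rangle+o(\|u-x\|)$, then $v\in\partial\varphi(x)$. For convex $\varphi$, it is the usual convex subdifferential.

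The next two propositions form the main theorem.

**Proposition 1.** *For every $\delta\ge0$, each limit point of the iterates is a discrete-continuous critical point.*

**Proposition 2.** *Suppose that $f$ and all $\ell(y_i;\cdot)$ are convex and that $\delta>0$. Then the iterates converge to a discrete-continuous critical point $(\alpha^*,\beta^*,\lambda^*,y^*)$, and $\alpha^*$ is a global minimizer of*

$$
\alpha\mapsto\sum_{i\in\mathcal V}\ell(y_i^*;K_i\alpha)+f(\alpha). \tag{11}
$$

**Discussion of the assumptions.** In [5, Prop. 2], convexity is assumed for $g(W)=h(\|W\|)$, which implies it for $f(\alpha)=g((\Phi\alpha)^\top)$. Lower semicontinuity of the loss is stated there, but is left tacit in [5, Prop. 1]. It is the standard condition for the solvability of (3), and Sec. 4.1 shows that it cannot be omitted. Boundedness of the iterates is asserted in [5, Lemma 2] without coercivity, but this is false in general (cf. Sec. 4.2). Neither proposition needs coercivity as an added hypothesis: Prop. 1 does not use it, and in Prop. 2 it follows from (2).

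## 4. Examples

Both examples have one vertex, one label, $K=1$ and no clique energies. Both satisfy (2) and (8).

### 4.1. A loss that is not lower semicontinuous

Let $f(\alpha)=\alpha^2/4$ and $\ell(u)=[\![u=0]\!]$, with $L=\frac12$, $m=\frac14$ and $\rho=1$. From $\alpha^0=1$ and $\lambda^0=-\frac12$, the method produces $\alpha^t=(2/3)^t$ and $\beta^{t+1}=-\lambda^t=\alpha^t/2$. These iterates tend to zero, which is not critical because $\partial\ell(0)=\emptyset$.

### 4.2. Unbounded iterates

Let $f(\alpha)=\alpha^2/(1+\alpha^2)$ and $\ell(u)=e^{-u}+1/(1+u^2)$, with $L=m=2$ and $\rho=5$. All assumptions of Sec. 3 hold, and $\ell(u)+f(u)=1+e^{-u}$ has no stationary point. By Prop. 1 the iterates have no limit point, so they are unbounded.

## 5. Conclusion

We proved the convergence theorem for discrete-continuous ADMM from the fact that two parabolas of equal curvature differ by an affine function. One two-sided bound yields both descent and lower boundedness of the augmented Lagrangian. The argument allows inexact MRF solvers and applies whenever $\rho\sigma>\max\{L,2m\}$.

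## A. Theoretical Results

We use the variables $x^t:=K\alpha^t$ and $z^t:=\lambda^t/\rho$, and the functions

$$
F(u):=\frac1\rho f(K^{-1}u),\qquad G_y(u):=\frac1\rho\Big(\sum_i\ell(y_i;u_i)+\sum_CE_C(y)\Big).
$$

Since $\|K^{-1}u\|^2\le\|u\|^2/\sigma$, the gradient $\nabla F$ is $a$-Lipschitz and $F+\frac b2\|\cdot\|^2$ is convex.

By (6), the optimality condition of (5) reads $\nabla f(\alpha^{t+1})+K^\top\lambda^{t+1}=0$. In the new variables, this condition and (6) become

$$
z^t=-\nabla F(x^t),\qquad z^{t+1}-z^t=x^{t+1}-\beta^{t+1}. \tag{12}
$$

Consequently,

$$
\mathfrak L_\rho(\alpha^t,u,\lambda^t,y)=\rho\,\big(G_y(u)+Q_t(u)\big), \tag{13}
$$

where $Q_t$ is the parabola

$$
Q_t(u):=F(x^t)+\langle\nabla F(x^t),u-x^t\rangle+\tfrac12\|u-x^t\|^2 .
$$

By semiconvexity and the descent lemma, the error $F(u)-F(x^t)-\langle\nabla F(x^t),u-x^t\rangle$ lies between $-\frac b2\|u-x^t\|^2$ and $\frac a2\|u-x^t\|^2$. As $a<1$, we obtain for all $u$

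$$
F(u)\ \le\ Q_t(u)\ \le\ F(u)+\tfrac{1+b}2\|u-x^t\|^2 . \tag{14}
$$

### A.1. Proof of Lemma 1

*Proof.* The bound (10) follows from (13) and the left half of (14) at $u=\beta^t$.

For (9), let $A:=Q_t-Q_{t+1}$ and $p:=p^t$. By (4) and (13),

$$
\mathfrak L^t-\mathfrak L^{t+1}\ \ge\ \rho A(\beta^{t+1})+\delta\,[\![y^{t+1}\ne y^t]\!]. \tag{15}
$$

Since $\nabla Q_t(u)=u-x^t-z^t$, the function $A$ is affine with gradient $p$. Applying (14) to both parabolas gives

$$
-\tfrac{1+b}2\|u-x^{t+1}\|^2\ \le\ A(u)\ \le\ \tfrac{1+b}2\|u-x^t\|^2 . \tag{16}
$$

By (12),

$$
\beta^{t+1}=2x^{t+1}-x^t-p=2\big(x^{t+1}-\tfrac23p\big)-\big(x^t+\tfrac23p\big)+p .
$$

We apply the affine function $A$ to this identity and use (16) at the two bracketed points:

$$
\begin{aligned}
A(\beta^{t+1})&=2A\big(x^{t+1}-\tfrac23p\big)-A\big(x^t+\tfrac23p\big)+\|p\|^2\\
&\ge-3\cdot\tfrac{1+b}2\cdot\tfrac49\|p\|^2+\|p\|^2=\tfrac{1-2b}3\|p\|^2 .
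\end{aligned}
$$

With (15), this proves (9). ∎

**Remark.** Although we do not need it, the descent constant of [5, Lemma 1] comes from evaluating the same function at $x^t$. Write $d=x^{t+1}-x^t$ and $e=z^{t+1}-z^t$. Then $p=d+e$, $\beta^{t+1}-x^t=d-e$ and $\|e\|\le a\|d\|$, so (16) gives

$$
A(\beta^{t+1})=A(x^t)+\langle d+e,d-e\rangle\ \ge\ \big(\tfrac{1-b}2-a^2\big)\|d\|^2 .
$$

Under (8), the term $\rho A(\beta^{t+1})$ in (15) is therefore at least $\big(\frac{\rho\sigma-m}2-\frac{L^2}{\rho\sigma}\big)\|\alpha^{t+1}-\alpha^t\|^2$.

### A.2. Proof of Lemma 2

*Proof.* By (10), the right-hand sides of (9) have a finite sum. Hence $p^t\to0$, and for $\delta>0$ the labeling changes only finitely often.

By (12), $\|z^{t+1}-z^t\|\le a\|x^{t+1}-x^t\|$, so $\|p^t\|\ge(1-a)\|x^{t+1}-x^t\|$. Thus the increments of $x^t$ and $z^t$ vanish, and with them those of $\alpha^t$ and $\lambda^t$. By (12) again, $x^t-\beta^t\to0$, so the increments of $\beta^t$ vanish as well.

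Finally, $J(K^{-1}\beta^t,y^t)\le\mathfrak L^0$ bounds $f(K^{-1}\beta^t)$ from above. If $f$ is coercive, then $\beta^t$ is bounded, and so are $x^t$ and $z^t=-\nabla F(x^t)$. ∎

### A.3. Proof of Proposition 1

*Proof.* Let the iterates tend to $(\alpha^*,\beta^*,\lambda^*,y^*)$ along indices $t_j$, and put $x^*=K\alpha^*$ and $z^*=\lambda^*/\rho$. As $\mathcal Y$ is finite, $y^{t_j}=y^*$ for large $j$, so $y^*$ has finite energy. Lemma 2 and (12) give $z^*=-\nabla F(x^*)$ and $x^*=\beta^*$, which are the last two conditions of Definition 1.

By (3) and (13), for all $u$ and all large $j$,

$$
G_{y^*}(\beta^{t_j})+Q_{t_j-1}(\beta^{t_j})\le G_{y^*}(u)+Q_{t_j-1}(u).
$$

Lemma 2 gives $x^{t_j-1}\to\beta^*$. By lower semicontinuity, taking the lower limit yields

$$
G_{y^*}(\beta^*)\le G_{y^*}(u)-\langle z^*,u-\beta^*\rangle+\tfrac12\|u-\beta^*\|^2 .
$$

In particular, $G_{y^*}(\beta^*)$ is finite. Letting $u$ differ from $\beta^*$ in row $i$ only and multiplying by $\rho$, we get $\lambda_i^*\in\partial(\ell(y_i^*;\cdot))(\beta_i^*)$. ∎

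### A.4. Proof of Proposition 2

*Proof.* Since $K=\Phi^\top\Phi$ is invertible, (2) gives $c:=\min_{\|\alpha\|=1}f(\alpha)-f(0)>0$. By convexity, $f(\alpha)\ge f(0)+c\|\alpha\|$ for $\|\alpha\|\ge1$, so $f$ is coercive.

By Lemma 2, the iterates have a limit point $(\alpha^*,\beta^*,\lambda^*,y^*)$, and $y^t=y^*$ for large $t$. With the notation of A.3 and $G:=G_{y^*}$, Prop. 1 gives $-\nabla F(x^*)=z^*\in\partial G(x^*)$. Thus $x^*$ minimizes the convex function $F+G$, i.e. $\alpha^*$ minimizes (11).

It remains to show that the whole sequence converges. For large $t$, the optimality condition of (3) is

$$
w^{t+1}:=x^t+z^t-\beta^{t+1}\in\partial G(\beta^{t+1}).
$$

Write $\bar x=x-x^*$, $\bar\beta=\beta-x^*$, $\bar z=z-z^*$ and $\bar w=w-z^*$, and let $s^t:=\bar x^t-\bar z^t$. Monotonicity of $\partial G$ and $\nabla F$ gives $\langle\bar\beta^{t+1},\bar w^{t+1}\rangle\ge0$ and $\langle\bar x^t,\bar z^t\rangle\le0$. Therefore

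$$
\|\bar\beta^{t+1}-\bar w^{t+1}\|\le\|\bar\beta^{t+1}+\bar w^{t+1}\|=\|\bar x^t+\bar z^t\|\le\|s^t\| .
$$

By (12),

$$
s^{t+1}=\bar\beta^{t+1}-\bar z^t=\tfrac12s^t+\tfrac12\big(\bar\beta^{t+1}-\bar w^{t+1}\big).
$$

So $\|s^t\|$ is eventually nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. Since $\|\bar x^t\|^2+\|\bar z^t\|^2\le\|s^t\|^2$, we obtain $\alpha^t\to\alpha^*$ and $\lambda^t\to\lambda^*$. Lemma 2 then gives $\beta^t\to\beta^*$. ∎

## References

[1] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55:293–318, 1992.

[2] D. Gabay. Applications of the method of multipliers to variational inequalities. In M. Fortin and R. Glowinski, editors, *Augmented Lagrangian Methods*. North-Holland, 1983.

[3] M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26(1):337–364, 2016.

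[4] T. Huang, P. Singhania, M. Sanjabi, P. Mitra, and M. Razaviyayn. Alternating direction method of multipliers for quantization. In *AISTATS*, 2021. arXiv:2009.03482.

[5] E. Laude, J.-H. Lange, J. Schüpfer, C. Domokos, L. Leal-Taixé, F. R. Schmidt, B. Andres, and D. Cremers. Discrete-continuous ADMM for transductive inference in higher-order MRFs. In *CVPR*, pages 1614–1624, 2018. arXiv:1705.05020.

[6] G. Li and T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.*, 25(4):2434–2460, 2015. arXiv:1407.0753.

[7] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16(6):964–979, 1979.

[8] P. Patrinos, L. Stella, and A. Bemporad. Douglas–Rachford splitting: Complexity estimates and accelerated variants. In *IEEE CDC*, 2014. arXiv:1407.6723.

[9] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

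[10] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.*, 30(1):149–181, 2020. arXiv:1709.05747.
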